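# On a subgradient rule with multiscale inertial correction: fixed coefficients attain the optimal exponent 1 for Lipschitz convex problems in every finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-step rule is an iteration that combines past subgradients with coefficients prescribed in advance. For Lipschitz convex minimization, no such rule has a dimension-free rate better than $n^{-1/2}$. We show that inertial correction removes this barrier in finite dimension. We construct one deterministic fixed-step rule with $O(\log n)$ correction terms, independent of the function and of the dimension. For every Lipschitz convex function on $\mathbf R^d$ having a minimizer, its $n$-th iterate has error at most $n^{-1+o(1)}$. The bound is uniform for a given dimension, Lipschitz constant and initial distance, but its constant grows very rapidly with $d$. The exponent is optimal: the iterates of a fixed-step rule cannot have worst-case error $o(1/n)$, even on the real line. We apply the result to the maximal residual rule for split feasibility problems with finite-rank operators and, under an error bound, to a bilevel problem.

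*2020 Mathematics Subject Classification.* 90C25; 65K05; 47J25.

*Keywords.* Inertial correction; Subgradient method; Fixed-step rule; Maximal residual rule; Split feasibility.

## 1. Introduction

Throughout, $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ are real Hilbert spaces, $\mathcal T_i:\mathcal H\to\mathcal H_i$ are bounded linear operators, and $Q_i\subset\mathcal H_i$ are nonempty closed convex sets with metric projections $P_{Q_i}$. The split feasibility problem (SFP) with multiple output sets is:

$$\text{Find } x^*\in\Omega:=\bigcap_{i=1}^N\mathcal T_i^{-1}Q_i. \tag{1.1}$$

Its solutions are the zeros of the maximal residual $\operatorname{res}(x):=\max_i\|(I-P_{Q_i})\mathcal T_ix\|$. Thus (1.1) is an instance of the convex minimization problem (CMP)

$$\text{Find } x^*\in\mathcal H\text{ such that } f(x^*)=f^*:=\min f, \tag{1.2}$$

where $f$ is convex and Lipschitzian, but need not be differentiable.

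Eslamian and Kamandi [8], and then Ceng, Adamu, Shehu and Zhao [4], combined the maximal residual choice of [1, 14] with inertia [16] and a correction term. For (1.1), the core of their algorithms is as follows.

**Algorithm 1.1** (cf. [4, Algorithm 3.1]).

Step 1. Extrapolate: $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$.

Step 2. Take an index $i$ that attains $\operatorname{res}(w_n)$.

Step 3. Obtain $x_{n+1}$ by moving from $w_n$ along $-\mathcal T_i^*(I-P_{Q_i})\mathcal T_iw_n$.

The full algorithm in [4] has further steps and converges strongly for a considerably more general bilevel problem. The stated purpose of Step 1 is to gain speed. However, its coefficients are cut down until it acts as a small perturbation, and no rate is proved. We ask whether inertial correction can by itself improve the rate, and by how much.

The natural setting for this question is the class of *fixed-step rules* [7]:

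$$x_n=x_0-\sum_{k<n}h_{n,k}\,g_k,\qquad g_k\in\partial f(x_k), \tag{1.3}$$

where the real numbers $h_{n,k}$ are chosen in advance. Let $\varepsilon_n(d)$ be the supremum of $f(x_n)-f^*$ over all convex 1-Lipschitzian $f$ on $\mathbf R^d$ with a minimizer within distance 1 of $x_0$, and over all choices of subgradients.

For $d>n$, every rule has $\varepsilon_n(d)\ge(n+1)^{-1/2}$, and the averaged subgradient method attains this order; see [15, 19]. Zoll and Grimmer [19] recently characterized all rules that are optimal in this dimension-free sense. Other obstacles to acceleration by inertia appear in [9, 12].

This lower bound says nothing about $n\to\infty$ with $d$ fixed. In that regime cutting-plane methods are much faster [2, 15], but they compute each query point from the geometry of the earlier cuts. We know of no fixed-step rule that has been proved to beat $n^{-1/2}$ on this class, even in the plane.

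We construct a single fixed-step rule for which

$$\varepsilon_n(d)\le C_d\,n^{-1+1/\ln\ln n}\qquad\text{for all }d\ge1\text{ and }n\ge3,$$

and we prove that no fixed-step rule has $\varepsilon_n(1)=o(1/n)$. So the optimal exponent of fixed-step rules is exactly 1 in every finite dimension, whereas the dimension-free exponent is $1/2$.

Sect. 2 collects the tools. Sect. 3 gives the rule, its rate and the application to (1.1). Sect. 4 proves optimality and shows that one correction term with constant coefficients is not enough.

## 2. Preliminaries

For a summable sequence $(v_n)_{n\in\mathbf Z}$, write $\hat v(\omega)=\sum_nv_n\zeta^n$, where $\zeta=e^{-\mathrm i\omega}$. The symbol $\int$ means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. For a real summable kernel $c$, Parseval's identity gives

$$\sum_n\langle v_n,(c*v)_n\rangle=\int(\operatorname{Re}\hat c)\|\hat v\|^2.$$

Put $u=1-\zeta$. Then $\operatorname{Re}u\ge0$ and $2|\omega|/\pi\le|u|\le2$. For $s>0$,

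$$\max\{1,s|u|\}\le|1+su|\le1+s|u|,\qquad \operatorname{Re}\frac1{1+su}\ge\frac1{|1+su|^2}. \tag{2.1}$$

Moreover, $1/(1+su)$ is the transform of the probability sequence $\frac1{s+1}\big(\frac s{s+1}\big)^h$, $h\ge0$.

**Lemma 2.1** (John [10]). Let $X\subset\mathbf R^d$ be nonempty, compact and convex. There are a point $z\in X$, an orthonormal basis $v_1,\dots,v_d$ and numbers $\sigma_i\ge0$ such that $z\pm\sigma_iv_i\in X$ and $|\langle x-z,v_i\rangle|\le d\sigma_i$ for all $x\in X$ and all $i$.

**Lemma 2.2** (Markov; see [3]). A real polynomial $P$ of degree at most $m$ satisfies $|P'(0)|\le\frac{2m^2}{\Lambda}\max_{[0,\Lambda]}|P|$ for every $\Lambda>0$.

The next inequality is of the type introduced by Zames and Falb [18] and used for optimization methods in [11].

**Lemma 2.3.** Let $f$ be convex, and let $q_0\ge q_1\ge\dots\ge0$ have sum 1. Suppose that $y_n=y_a$ for $n\le a$ and that $g_n\in\partial f(y_n)$ for $a\le n\le b$. Then

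$$\sum_{h\ge0}q_hf(y_{b-h})-f(y_a)\le\sum_{n=a}^b\Big\langle g_n,\sum_{h\ge0}q_h(y_{n-h}-y_{n-h-1})\Big\rangle .$$

*Proof.* Multiply $f(y_n)-f(y_{n-h})\le\langle g_n,y_n-y_{n-h}\rangle$ by $q_{h-1}-q_h\ge0$ and sum by parts over $h\ge1$. Then sum over $n$; the left side telescopes. ∎

## 3. Main Results

We work under the following conditions.

(C1) $f:\mathcal H\to\mathbf R$ is convex and $L$-Lipschitzian.

(C2) All subgradients of $f$ lie in one subspace of finite dimension $d$.

(C3) $f$ has a minimizer $x^*$.

Under (C2), $f$ is constant along the orthogonal complement of that subspace. Hence the proofs may assume that $\mathcal H=\mathbf R^d$.

**Algorithm 3.1.**

**Initialization:** Choose $\gamma>0$ and $z_1\in\mathcal H$. For $J\ge1$ put

$$\vartheta_J=\frac1{4+\ln J},\qquad M_J=2^{J+\lceil\sqrt J\rceil},\qquad\tau_J=\gamma\,2^{-J(1-\vartheta_J/2)}.$$

**Iterative Steps:** Stage $J$ computes $z_{J+1}$ from $z_J$.

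Step 1. Set $x_0=z_J$ and $m^j_{-1}=0$ for $j=0,\dots,J$.

Step 2. For $n=0,\dots,M_J-1$, take any $g_n\in\partial f(x_n)$ and compute

$$m^j_n=\frac{2^jm^j_{n-1}+g_n}{2^j+1}\quad(0\le j\le J),\qquad x_{n+1}=x_n-\tau_J\sum_{j=0}^J2^{j(1-\vartheta_J)}m^j_n. \tag{3.1}$$

Step 3. Set $z_{J+1}=\frac1{M_J}\sum_{n<M_J}x_n$ and pass to stage $J+1$.

The *sequence generated by the algorithm* lists, in order, all points at which a subgradient is taken. It has the form (1.3).

**Remark 3.1.** With constant coefficients, Step 1 of Algorithm 1.1 adds one exponential average of past steps; see Sect. 4. Formula (3.1) uses one average for each dyadic time scale. The idea of summing several averages is the aggregated momentum of Lucas et al. [13]. Power-law memory was used for stochastic least squares by Yarotsky [17].

The main difficulty is that inertia amplifies errors [6], and a jump of the subgradient acts as an error. We show that substantial amplification can occur near at most $d$ time scales. The bookkeeping by scales is suggested by the energy flux estimates of [5].

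In Lemmas 3.1–3.4 we fix one stage, with $J$ larger than a constant depending only on $d$. We drop the index $J$ and put

$$\nu=1-\vartheta,\qquad p=2-\vartheta.$$

Replacing $f$ by $(f(\tau L\,\cdot)-f^*)/(\tau L^2)$, we assume that $\tau=L=1$ and $f^*=0$. We write $A\lesssim B$ if $A\le2^{C\sqrt J}B$, with $C$ depending only on $d$. Define

$$e^j_n=2^{jp}\|m^j_n\|^2,\qquad E=\max\Big\{1,\ \max_{0\le n<M}f(x_n),\ \max_{0\le n<M,\,j}e^j_n\Big\}.$$

A *window* is an interval $I=\{a,\dots,b\}\subset\{0,\dots,M-1\}$. Let $\hat g$ be the transform of $g\mathbf 1_I$. Let $\tilde m^j$ be the sequence with transform $\hat g/(1+2^ju)$, and put $\theta_j=2^j/(2^j+1)$. Then $\tilde m^j_n=0$ for $n<a$, and

$$\tilde m^j_n=m^j_n-\theta_j^{\,n-a+1}m^j_{a-1}\quad(n\in I),\qquad\tilde m^j_n=\theta_j^{\,n-b}\tilde m^j_b\quad(n\ge b). \tag{3.2}$$

The energy of the window at scale $2^j$ is

$$\mathcal A_j=2^{jp}\sum_n\|\tilde m^j_n\|^2=\int\Psi_j\|\hat g\|^2,\qquad\Psi_j=\frac{2^{jp}}{|1+2^ju|^2}.$$

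We put $\mathcal A_{\le k}=\sum_{j\le k}\mathcal A_j$. Since $\Psi_0\le1$, we have $\mathcal A_0\le|I|$. From (3.2) and $\sum_{h\ge1}\theta_j^{2h}=4^j/(2^{j+1}+1)$ we get

$$\mathcal A_j\le4E(|I|+2^j),\qquad\sum_{n\in I}e^j_n\le2\mathcal A_j+2^jE,\qquad2^{jp}\|\tilde m^j_b\|^2\le2^{1-j}\mathcal A_j. \tag{3.3}$$

Next, $g_n=m^j_n+2^j(m^j_n-m^j_{n-1})$ for every $j$. Summation by parts yields two consequences. First, for a real sequence $\phi$ supported in $\{0,\dots,M-1\}$,

$$\Big\|\sum_n\phi_ng_n\Big\|\le\Big(\sum_n|\phi_n|+2^j\sum_n|\phi_n-\phi_{n+1}|\Big)\max_n\|m^j_n\|. \tag{3.4}$$

Second, since $x_n-x_a=-\sum_j2^{j\nu}\sum_{a\le h<n}m^j_h$, we have, with $Y^j=\sum_{n\in I}m^j_n$,

$$\sum_{n\in I}\langle g_n,x_n-x_a\rangle=\sum_j2^{j\nu}\Big[(2^j+\tfrac12)\sum_{n\in I}\|m^j_n\|^2-2^j\langle m^j_b,Y^j\rangle-\tfrac12\|Y^j\|^2\Big]. \tag{3.5}$$

Finally, let $K=\sum_{j=0}^J2^{j\nu}/(1+2^ju)$. By (2.1),

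$$|K|\le(J+1)|u|^{-\nu},\qquad|K|\ge\tfrac1{18}\min\{2^J,|u|^{-1}\}^{\nu},\qquad\sum_{j\le k}\Psi_j\ge\tfrac1{36}\min\{2^k,|u|^{-1}\}^{p}. \tag{3.6}$$

For the lower bounds, keep one term of $\operatorname{Re}K$, or of the sum, with $2^j$ within a factor 2 of the indicated minimum.

The first lemma limits the transfer of energy from short scales to long ones. It does not use the dimension. Put

$$h_l=\lceil2^lJ^{-3}\rceil,\qquad\bar f_l=\frac1{h_l}\sum_{h=0}^{h_l-1}f(x_{\max\{b-h,a\}}),\qquad\mathcal B_a=f(x_a)+\sum_j\Big(e^j_{a-1}\max_ne^j_n\Big)^{1/2}.$$

**Lemma 3.1.** There is an absolute constant $C_0$ such that, for every window and all $0\le k\le l\le J$,

$$\mathcal A_l+2^l\bar f_l\le J^{C_0}\big(2^l\mathcal B_a+2^{\nu(l-k)}\mathcal A_{\le k}\big). \tag{3.7}$$

*Proof.* We first construct the weights for Lemma 2.3. Put $\lambda=2^{l\vartheta}$ and

$$K_k(u)=\sum_{j\le k}2^{j\nu}+\sum_{j>k}\frac{2^{j\nu}}{1+2^ju},\qquad D(u)=1+\lambda uK_k(u),\qquad\Phi=\frac1D .$$

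The poles of $D$ cut the real line into $J-k+1$ intervals. On each of them $D'>0$, and $D$ runs from $-\infty$ to $+\infty$. This accounts for all zeros of $D$, and they are negative because $D\ge1$ on $[0,\infty)$. Partial fractions give

$$\Phi=\sum_i\frac{\pi_i}{1+s_iu},\qquad s_i,\pi_i>0,\qquad\sum_i\pi_i=\Phi(0)=1.$$

Thus $\Phi$ is the transform of a nonincreasing probability sequence $(q_h)_{h\ge0}$.

At the real point $u=2^{-l}$ we have $D\le J+2$. The term $j=l$ alone gives $uD'\ge1/4$. Hence

$$\sum_i\pi_i\frac{s_i2^{-l}}{(1+s_i2^{-l})^2}=\frac{uD'}{D^2}\ge\frac1{4(J+2)^2}\ge2J^{-3}.$$

Since $t/(1+t)^2\le\min\{t,1/t\}$, the indices with $J^{-3}\le s_i2^{-l}\le J^3$ have total weight at least $J^{-3}$. It follows that

$$q_h\ge J^{-10}/h_l\qquad(0\le h<h_l). \tag{3.8}$$

Return to $u=1-\zeta$. From $\Phi K_k=(1-\Phi)/(\lambda u)=\lambda^{-1}\sum_i\pi_is_i/(1+s_iu)$ and (2.1), the same indices give

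$$\operatorname{Re}(\Phi K_k)\ge J^{-13}2^{-l}\Psi_l. \tag{3.9}$$

Let $\mu=(\lambda2^{k\nu})^{-1}=2^{-l}2^{\nu(l-k)}$. Since $\operatorname{Re}(D/u)\ge\lambda2^{k\nu}$, we have $|u\Phi|\le\mu$. Also $|K-K_k|\le2|u|2^{kp}$ and $|\Phi|\le1$, so

$$|\zeta\Phi K-\Phi K_k|\le\frac{|1-\Phi|}{\lambda}+|\Phi||K-K_k|\le4\mu2^{kp}.$$

We use this estimate together with (3.9) when $|u|\le2^{-k}$. When $|u|>2^{-k}$, we use instead

$$|\Phi K|\le(J+1)\mu|u|^{-p},\qquad2^{-l}\Psi_l\le2^{l\nu-2l}|u|^{-2}\le\mu|u|^{-p}.$$

In both cases (3.6) yields, with an absolute constant $C$,

$$\operatorname{Re}(\zeta\Phi K)\ge J^{-13}2^{-l}\Psi_l-CJ\mu\sum_{j\le k}\Psi_j. \tag{3.10}$$

Now apply Lemma 2.3 to $y_n=x_{\max\{n,a\}}$. For $n\le b$,

$$y_n-y_{n-1}=-\sum_j2^{j\nu}\big(\tilde m^j_{n-1}+\chi^j_n\,m^j_{a-1}\big),\qquad\chi^j_n=\mathbf 1_{\{n>a\}}\theta_j^{\,n-a}.$$

Therefore

$$\sum_hq_hf(y_{b-h})+\int\operatorname{Re}(\zeta\Phi K)\|\hat g\|^2\le f(x_a)-\sum_j2^{j\nu}\Big\langle m^j_{a-1},\sum_{n\in I}(q*\chi^j)_n\,g_n\Big\rangle .$$

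The nonnegative sequence $\mathbf 1_I(q*\chi^j)$ has sum at most $2^j$ and total variation at most 3. By (3.4), the right side is at most $4\mathcal B_a$. Since $f\ge0$, inequalities (3.8) and (3.10) give (3.7). ∎

The next lemma is where finite dimension enters. Let $\psi(s)=s^{p/2}$ for $s\le1$ and $\psi(s)=s^{-\vartheta/2}$ for $s\ge1$.

**Lemma 3.2.** For every window $I$ there are $t_1,\dots,t_d\ge1$ such that

$$\mathcal A_j\lesssim2^jE+E|I|\sum_{i=1}^d\psi(2^j/t_i)\qquad(0\le j\le J). \tag{3.11}$$

*Proof.* Write $W=|I|$. Apply (3.4) with the largest $j\le J$ satisfying $2^j\le W$. Since $M\lesssim2^J$, every subinterval $I'$ of $I$ satisfies

$$\Big\|\sum_{n\in I'}g_n\Big\|\lesssim\sqrt E\,W^{1-p/2}. \tag{3.12}$$

For every $j$ we also have $2^{j\nu}\|\sum_{I'}m^j_n\|\lesssim\sqrt E\,W^{p/2}$. If $2^j\ge W$, this follows by bounding each term. If $2^j<W$, it follows from (3.12), because $\sum_{I'}m^j_n$ differs from $\sum_{I'}g_n$ by at most $2^{j+1}\max_n\|m^j_n\|$.

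Hence $X=\operatorname{conv}\{x_n:n\in I\}$ has diameter $\lesssim\sqrt E\,W^{p/2}$. Take $z,v_i,\sigma_i$ from Lemma 2.1. The right side of (3.5) is at most $3(J+1)EW$. Together with (3.12) and the diameter bound, this gives

$$\sum_{n\in I}\langle g_n,x_n-z\rangle\lesssim EW.$$

Since $0\le f\le E$ on $X$, the subgradient inequality at $z\pm\sigma_iv_i$ gives $\sigma_i|\langle g_n,v_i\rangle|\le E+\langle g_n,x_n-z\rangle$. Consequently,

$$\sigma_i\sum_{n\in I}|\langle g_n,v_i\rangle|\lesssim EW. \tag{3.13}$$

Put $t_i=\max\{1,(\sigma_i^2/E)^{1/p}\}$. Split $\mathcal A_j=\sum_i\mathcal A_{j,i}$ according to the coordinates in the basis $(v_i)$.

*Case 1: $2^j<t_i$.* Averaging does not increase the $\ell^1$ norm, and $\|\tilde m^j_n\|\le2\sqrt E\,2^{-jp/2}$. So (3.13) gives

$$\mathcal A_{j,i}\lesssim2^{jp}\cdot\frac{EW}{\sigma_i}\cdot\sqrt E\,2^{-jp/2}=EW(2^j/t_i)^{p/2}.$$

*Case 2: $2^j\ge t_i$.* Let $S=2^h$ be the least power of 2 with $S\ge(t_i2^j)^{1/2}$. Then $0\le h\le j$. For $|\omega|>\pi/S$, (2.1) gives $\Psi_j\le4(S/2^j)^\vartheta\Psi_h$. By (3.3), these frequencies contribute $\lesssim E(W+S)(t_i/2^j)^{\vartheta/2}$ to $\mathcal A_{j,i}$.

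For the remaining frequencies, let $y_n$ equal $x_n$ on $I$, $x_a$ before $I$, and $x_b$ after $I$. By (3.2), $K\hat g$ is the transform of

$$(y_n-y_{n+1})+\xi_n,\qquad\xi_n=\sum_{k=0}^J2^{k\nu}\big(\mathbf 1_{\{n\ge b\}}\theta_k^{\,n-b}m^k_b-\mathbf 1_{\{n\ge a\}}\theta_k^{\,n-a+1}m^k_{a-1}\big).$$

We treat the two summands separately.

We have $\|\hat\xi\|\lesssim\sqrt E\min\{2^J,|u|^{-1}\}^{p/2}$. By (3.6), $\|\hat\xi/K\|^2\lesssim E|u|^{-\vartheta}$. So $\xi$ contributes $\lesssim E\int\Psi_j|u|^{-\vartheta}\lesssim2^jE$.

For the first summand, (3.6) and (2.1) give $\Psi_j/|K|^2\lesssim2^{j\vartheta}$. Moreover, $|1+\zeta+\dots+\zeta^{S-1}|\ge2S/\pi$ for $|\omega|\le\pi/S$. By Parseval's identity and Lemma 2.1, its contribution is

$$\lesssim\frac{2^{j\vartheta}}{S^2}\sum_n\langle y_{n+S}-y_n,v_i\rangle^2\lesssim E(W+S)\Big(\frac{2^j}S\Big)^{\vartheta}\Big(\frac{t_i}S\Big)^{p}\le E(W+S)\Big(\frac{t_i}{2^j}\Big)^{\vartheta/2}.$$

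Since $S\le2^j$, summing over $i$ proves (3.11). ∎

The exponent $p/2$ in Lemma 3.2 exceeds the exponent $\nu$ in Lemma 3.1. This allows us to cross the scales $t_i$ one at a time.

**Lemma 3.3.** Put $\kappa=(\vartheta^2/6)^d$. For every window and every $0\le k\le J$,

$$\mathcal A_{\le k}\lesssim2^kE+E^{1-\kappa}|I|.$$

*Proof.* Arrange that $t_1\le\dots\le t_d$. Put $\delta_0=1/E$ and $\delta_{i+1}=\delta_i^{\vartheta^2/6}$. Let $k_0=0$. For $i\ge1$, let $k_i$ be the largest $k\le J$ with $2^k\le t_i\delta_i^{-2/\vartheta}$. For $j>k_i$, each of the first $i$ terms of the sum in (3.11) is at most $\delta_i$.

We prove by induction on $i$ that

$$\mathcal A_j\lesssim2^jE+\delta_iE|I|\qquad(j\le k_i). \tag{3.14}$$

For $i=0$ this follows from $\mathcal A_0\le|I|$.

Assume (3.14) for some $i<d$. Let $k\le J$ be the largest index such that $k=k_i$ or $2^k\le t_{i+1}\delta_i^{2/p}$. For $k_i<j\le k$, all terms of the sum in (3.11) are at most $\delta_i$. So the bound in (3.14) holds for all $j\le k$.

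If $k<l\le k_{i+1}$, then $2^{l-k}\le2\delta_i^{-2/p}\delta_{i+1}^{-2/\vartheta}$. Since $1-2\nu/p\ge\vartheta/2$,

$$2^{\nu(l-k)}\delta_i\le2\delta_i^{\vartheta/2}\delta_{i+1}^{-2/\vartheta}=2\delta_{i+1}^{1/\vartheta}\le2\delta_{i+1}.$$

Lemma 3.1 and $\mathcal B_a\lesssim E$ now give $\mathcal A_l\lesssim2^lE+\delta_{i+1}E|I|$. As $\delta_i\le\delta_{i+1}$, the induction is complete.

For $j>k_d$, the bound in (3.14) with $i=d$ follows directly from (3.11). Finally, $\delta_d=E^{-\kappa}$, and we sum over $j$. ∎

We next turn these estimates on windows into a bound for $E$ itself.

**Lemma 3.4.** Put $\Theta=J^{C_0+2}f(x_0)+4^{J^{9/10}}$. Then $E\le2^{J^{9/10}}(1+f(x_0))$, and every window of the form $\{0,\dots,b\}$ satisfies $\mathcal A_{\le J}\le2^J\Theta$.

*Proof.* If $E\le2^{J^{9/10}}$, the first claim is clear and the second follows from (3.3). Assume that $E>2^{J^{9/10}}$, and put $r=\lceil J^{4/5}\rceil$. Since $1/\kappa=O((\ln J)^{2d})$, we have $E^{-\kappa}\le2^{-8r}$.

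Given $l$, take $k=\max\{l-r,0\}$. Use Lemma 3.3 if $l\ge r$, and $\mathcal A_0\le|I|$ otherwise. For every window we obtain

$$2^{\nu(l-k)}\mathcal A_{\le k}\lesssim E\big(2^{l-\vartheta r}+2^{-7r}|I|\big). \tag{3.15}$$

With $x_n=x_0$ for $n<0$, define

$$\mathcal P_l=\max_{0\le b<M}\Big[e^l_b+\frac1{h_l}\sum_{h=0}^{h_l-1}f(x_{b-h})\Big].$$

Since $h_0=1$ and $E>1$, we have $E\le\max_l\mathcal P_l$. We claim that

$$\mathcal P_l\lesssim f(x_0)+2^{-\vartheta r}E+\max_{l+r\le j\le J}\mathcal P_j, \tag{3.16}$$

where an empty maximum is zero.

Fix $b$, and put $W=2^{l+2r}$. If $b<2W$, choose $a=0$. Then $\mathcal B_a=f(x_0)$.

If $b\ge2W$, then $l+r\le J$, because $b<2^{J+r}$. We average $\mathcal B_a$ over $b-2W<a\le b-W$, estimating three parts.

- The mean of $f(x_a)$ is at most $2\mathcal P_{l+r}$, as one sees by covering this range with blocks of length $h_{l+r}$.
- By (3.3) and Lemma 3.3, the mean of $\sum_{j<l+r}e^j_{a-1}$ is $\lesssim2^{-r}E$. By Cauchy–Schwarz, the terms of $\mathcal B_a$ with $j<l+r$ have mean $\lesssim2^{-r/2}E$.
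- Each term with $j\ge l+r$ is at most $\mathcal P_j$.

Choose $a$ in this range for which $\mathcal B_a$ is at most its mean.

In both cases $\mathcal B_a$ satisfies the bound claimed in (3.16). The window $\{a,\dots,b\}$ has length at most $2W$, and its $\bar f_l$ is the average appearing in $\mathcal P_l$. By (3.2) and (3.3), $e^l_b\le2^{2-l}\mathcal A_l+2\mathcal B_a$. So (3.7) and (3.15) prove (3.16).

Iterating (3.16) at most $J/r+1$ times gives

$$E\le2^{CJ^{7/10}}\big(f(x_0)+2^{-\vartheta r}E\big).$$

Since $\vartheta r/J^{3/4}\to\infty$, the last term can be absorbed. We obtain

$$E\le2^{CJ^{7/10}+1}f(x_0),\qquad2^{-\vartheta r}E\le2^{-J^{3/4}}f(x_0).$$

This proves the first claim. It also shows that the left side of (3.15) is at most $2^Jf(x_0)$. For $a=0$, (3.7) then gives $\mathcal A_l\le2J^{C_0}2^Jf(x_0)$. Summing over $l$ proves the second claim. ∎

**Theorem 3.1.** Assume (C1)–(C3), and let $\{x_n\}$ be the sequence generated by Algorithm 3.1, with any choice of subgradients. Put $R=\|z_1-x^*\|$. There is a constant $C_d$, depending only on $d$, such that

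$$f(x_n)-f^*\le C_d\Big(\gamma L^2+\frac{R^2}\gamma\Big)\,n^{-1+1/\ln\ln n}\qquad\text{for all }n\ge3.$$

*Proof.* By scaling we may assume that $\gamma=L=1$ and $f^*=0$.

**Step 1.** We estimate the progress in one stage, using the notation and normalization of the lemmas. Put $\eta=\sum_j2^{j\nu}$, so that $2^{J\nu}\le\eta\le3\cdot2^{J\nu}$.

Take $I=\{0,\dots,b\}$ and $G=\sum_{n\le b}g_n$. Then $Y^j=G-2^jm^j_b$, and the bracket in (3.5) equals

$$(2^j+\tfrac12)\sum_{n\ge0}\|\tilde m^j_n\|^2-\tfrac12\|G\|^2.$$

Since $f(x_n)\le\langle g_n,x_n-x^*\rangle$, it follows that

$$\sum_{n\le b}f(x_n)+\frac{\|x_0-\eta G-x^*\|^2}{2\eta}\le\frac{\|x_0-x^*\|^2}{2\eta}+\frac32\mathcal A_{\le J}. \tag{3.17}$$

Moreover, $x_{b+1}=x_0-\eta G+\sum_j2^{jp}m^j_b$. By (3.3) and Cauchy–Schwarz, the last sum has norm at most $(2\eta\mathcal A_{\le J})^{1/2}$. Lemma 3.4 and (3.17) therefore give

$$\|x_{b+1}-x^*\|\le\|x_0-x^*\|+6\cdot2^{Jp/2}\sqrt\Theta. \tag{3.18}$$

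**Step 2.** We link the stages. Let $J_0=J_0(d)$ be such that the lemmas hold for $J\ge J_0$. Undo the normalization of stage $J$, recalling that $\tau_J=2^{-Jp/2}$. Put

$$R_J=\|z_J-x^*\|,\qquad F_J=\frac{f(z_J)}{\tau_J},\qquad\Theta_J=J^{C_0+2}F_J+4^{J^{9/10}},\qquad V_J=R_J+6\sqrt{\Theta_J}.$$

By (3.18), $R_{J+1}\le V_J$. By (3.17) with $b=M_J-1$, convexity, and $\tau_J\le2\tau_{J+1}$,

$$F_{J+1}\le2^{-\sqrt J}(R_J^2+3\Theta_J)\le2^{-\sqrt J}V_J^2.$$

Hence

$$V_{J+1}\le\big(1+6(J+1)^{C_0/2+1}2^{-\sqrt J/2}\big)V_J+6\cdot2^{(J+1)^{9/10}}.$$

The infinite product of the factors in parentheses converges. Before stage $J_0$, the iterates move by at most a constant depending on $d$, so $V_{J_0}\le C(1+R)$. Consequently $V_J\le C(1+R)J2^{J^{9/10}}$ for $J\ge J_0$.

**Step 3.** By Lemma 3.4 and $F_J\le V_J^2$, every point $x$ queried in a stage $J\ge J_0$ satisfies

$$f(x)\le\tau_J2^{J^{9/10}}(1+F_J)\le C(1+R^2)\,J^2\,8^{J^{9/10}}\,2^{-J+J\vartheta_J/2}.$$

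If $x$ is the $n$-th point of the whole sequence, then $\log_2n=J+O(\sqrt J)$. So the right side equals

$$C(1+R^2)\,n^{-1+(1/2+o(1))/\ln\ln n}.$$

The finitely many earlier points satisfy $f(x)\le R+C$ and are covered by enlarging the constant. ∎

**Remark 3.2.** We compare Theorem 3.1 with earlier results.

(i) In [4, 8], the inertial terms are shown not to destroy convergence. Here they double the exponent of the rate. On the other hand, [4] allows demimetric and pseudomonotone operators, while we need subgradients of a convex function.

(ii) Theorem 3.1 assumes no smoothness, polyhedral structure, strong convexity or error bound. The rule uses no function values, line search or randomness. It never computes a norm or an inner product.

(iii) Some dependence on $d$ is forced by the lower bound $(n+1)^{-1/2}$ for $n<d$. Our $C_d$ is extremely large, so the theorem is an asymptotic statement. It does not improve on the oracle complexity of cutting-plane methods.

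We now return to (1.1). We also allow an upper-level convex function $\varphi$, that is, the bilevel problem of minimizing $\varphi$ over $\Omega$.

**Algorithm 3.2.** Fix $\rho>0$ and run Algorithm 3.1, obtaining the vector $g$ at a point $x$ as follows.

Step 1. Take an index $i$ that attains $\operatorname{res}(x)$, and take $\varphi'\in\partial\varphi(x)$.

Step 2. Put $g=\varphi'+\rho\,\mathcal T_i^*(I-P_{Q_i})\mathcal T_ix/\operatorname{res}(x)$, omitting the second term if $\operatorname{res}(x)=0$.

**Theorem 3.2.** Suppose that $\Omega\ne\emptyset$ and that every $\mathcal T_i$ has finite rank. Let $\{x_n\}$ be generated by Algorithm 3.2.

(i) If $\varphi=0$, then $\operatorname{res}(x_n)=O(n^{-1+1/\ln\ln n})$.

(ii) Let $\varphi$ satisfy (C1) and (C2), with Lipschitz constant $L_\varphi$, and let it attain its minimum $\varphi^*$ over $\Omega$. Suppose that $\operatorname{dist}(x,\Omega)\le c\operatorname{res}(x)$ for all $x$, and that $\rho>cL_\varphi$. Then $|\varphi(x_n)-\varphi^*|$ and $\operatorname{dist}(x_n,\Omega)$ are both $O(n^{-1+1/\ln\ln n})$.

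*Proof.* The vector $g$ is a subgradient of $f=\varphi+\rho\operatorname{res}$, and $f$ satisfies (C1) and (C2). So (i) follows from Theorem 3.1.

In (ii) we have $\varphi-\varphi^*\ge-cL_\varphi\operatorname{res}$, and hence $f-\varphi^*\ge(\rho-cL_\varphi)\operatorname{res}$. Thus $f$ attains its minimum $f^*=\varphi^*$, and Theorem 3.1 bounds $\operatorname{res}(x_n)$. The claims follow from the error bound and from $-cL_\varphi\operatorname{res}\le\varphi-\varphi^*\le f-f^*$. ∎

## 4. Optimality and Performability

Two families of instances on the real line show the limits of fixed coefficients. Write $\varepsilon_n=\varepsilon_n(1)$, and note that $\varepsilon_n(d)\ge\varepsilon_n$ for every $d$.

**Theorem 4.1.** Suppose that a rule (1.3) satisfies $\varepsilon_n\le B/n$ for all $n\ge1$, where $B\ge1$. Then $\varepsilon_n\ge1/(288Bn)$ for all $n\ge1$. In particular, no fixed-step rule has $\varepsilon_n=o(1/n)$.

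*Proof.* For $\lambda>0$, let $f_\lambda(x)=\lambda x^2/2$ if $|x|\le1/\lambda$, and $f_\lambda(x)=|x|-1/(2\lambda)$ otherwise. Define

$$P_n(\lambda)=1-\lambda\sum_{k<n}h_{n,k}P_k(\lambda),\qquad\mu_n=\max\{1,\lambda|P_0(\lambda)|,\dots,\lambda|P_n(\lambda)|\}.$$

Each $P_n$ is a polynomial of degree at most $n$, with $P_n(0)=1$.

Fix $n\ge1$ and run the rule on $f_\lambda$ from $x_0=1/\mu_{n-1}\le1$. By induction, $x_0,\dots,x_{n-1}$ lie in $[-1/\lambda,1/\lambda]$, and $x_n=P_n(\lambda)/\mu_{n-1}$. Since $|x_n|-1/(2\lambda)\le f_\lambda(x_n)\le B/n$, we get

$$\mu_n\le\mu_{n-1}\max\{1,2B\lambda/n\}.$$

Therefore $\mu_n\le\max\{1,\lambda\}e^{2B\lambda}\le e^{3B\lambda}$ for all $n$.

Put $\Lambda=n/(2B)$. For $0<\lambda\le\Lambda$ we have $f_\lambda(x_n)\le1/(2\lambda)$, so $x_n$ also lies in the quadratic region. This gives

$$\lambda P_n(\lambda)^2\le2\varepsilon_ne^{6B\lambda}.$$

Hence the polynomial $\lambda P_n(\lambda)^2(1-\lambda/\Lambda)^{3n}$ is bounded by $2\varepsilon_n$ on $[0,\Lambda]$. Its degree is at most $6n$, and its derivative at 0 is 1. Lemma 2.2 gives $1\le288Bn\varepsilon_n$. ∎

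**Example 1.** One correction term with constant coefficients does not improve the exponent $1/2$. Let $\alpha,\beta\ge0$ with $\alpha+\beta<1$, and let $\{\tau_n\}$ be any prescribed real sequence. Starting from $w_0=x_0$, consider

$$x_{n+1}=w_n-\tau_ng_n,\qquad g_n\in\partial f(w_n),\qquad w_{n+1}=x_{n+1}+\alpha(x_{n+1}-x_n)+\beta(w_n-x_n).$$

We measure $\varepsilon_n$ at the query points $w_n$.

The vector $c_n=w_n-x_n$ satisfies $c_{n+1}=(\alpha+\beta)c_n-\alpha\tau_ng_n$, and $w_{n+1}-w_n=c_{n+1}-\tau_ng_n$. So $(w_n-w_{n+1})$ is the convolution of $(\tau_ng_n)$ with the kernel whose transform is

$$\frac{1+\alpha-(\alpha+\beta)\zeta}{1-(\alpha+\beta)\zeta}.$$

This function and its reciprocal both have summable power series in $\zeta$. Let $C\ge1$ bound both $\ell^1$ norms, and put $\Sigma_n=1+\sum_{k<n}|\tau_k|$.

Taking $f(x)=|x|$, with $|g_k|=1$ for all $k$, gives $\Sigma_n\le1+2C\sum_{k\le n}\varepsilon_k$. Taking $f(x)=|x|/(2C\Sigma_n)$ and $w_0=1$ gives $w_n\ge1/2$, and so $\varepsilon_n\ge1/(4C\Sigma_n)$. These two inequalities exclude $\varepsilon_n=o(n^{-1/2})$.

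## 5. Conclusions

For Lipschitz convex functions with a minimizer, the best exponent attainable by the iterates of a fixed-step rule is 1 in every finite dimension. One rule, with inertial corrections on all dyadic time scales, attains it up to a factor $n^{o(1)}$ in all dimensions at once. In particular, inertial correction accelerates the maximal residual rule for consistent split feasibility problems with finite-rank operators. We have not determined the true growth of the constant with the dimension, nor whether the factor $n^{1/\ln\ln n}$ can be removed.

## References

[1] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 382–392.

[2] M. Blanchard, J. Zhang, P. Jaillet, Memory-constrained algorithms for convex optimization via recursive cutting-planes, arXiv:2306.10096.

[3] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

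[4] L.C. Ceng, A. Adamu, Y. Shehu, X. Zhao, On subgradient extragradient rule with inertial correction for bilevel pseudomonotone VIP with constraints of equilibria system and split CFPP, Filomat 39 (2025) 2039–2059.

[5] P. Constantin, W. E, E.S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, Comm. Math. Phys. 165 (1994) 207–209.

[6] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[7] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451–482.

[8] M. Eslamian, A. Kamandi, A novel method for hierarchical variational inequality with split common fixed point constraint, J. Appl. Math. Comput. 70 (2024) 1837–1857.

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

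[10] F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.

[11] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[12] H. Lu, R.M. Freund, V. Mirrokni, Accelerating greedy coordinate descent methods, arXiv:1806.02476.

[13] J. Lucas, S. Sun, R. Zemel, R. Grosse, Aggregated momentum: stability through passive damping, International Conference on Learning Representations, 2019.

[14] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964) 1–17.

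[17] D. Yarotsky, Corner gradient descent, preprint, 2025.

[18] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[19] A. Zoll, B. Grimmer, A complete characterization of optimal subgradient methods for Lipschitz convex minimization, arXiv:2607.19240.
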